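# Jointly Private Policy Optimization in Linear MDPs with Arbitrary Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a personalized service may have preferences that no known feature map describes. We study reinforcement learning under joint differential privacy (JDP) in episodic Markov decision processes (MDPs) with unknown linear transitions, *arbitrary* bounded adversarial rewards, and full-information feedback. He (2026) asked whether the regret in this setting can be sublinear in the number of episodes $K$ and independent of the number of states $S$. We show that it can, and we determine the optimal rate. With feature dimension $d$ and horizon $H$, a polynomial-time $(\epsilon,\delta)$-JDP policy optimization algorithm has high-probability regret
$$\widetilde{\mathcal O}\Big(H^{3/2}\sqrt K/\epsilon+d^{7/4}H^{13/4}\sqrt{K/\epsilon}\Big),$$
even against an adversary that observes the entire past. A lower bound matches the first term in $H$, $K$ and $\epsilon$. We also prove that, for large $S$, regret must be linear if the learner publishes its policies or if $\delta=0$. Our algorithm keeps its policy secret and evaluates it with a private critic whose batch size depends on the state-action pair.

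## 1 Introduction

A service that learns by reinforcement meets one user in each episode. The user contributes a trajectory and a reward function, and both can be sensitive. JDP (Kearns et al., 2014; Vietri et al., 2020) requires that this contribution have little effect on what all other users see. Adversarial MDPs (Even-Dar et al., 2009) let the reward function vary between users, and linear MDPs (Jin et al., 2020) make the dynamics learnable when there are very many states.

Low-dimensional dynamics do not imply low-dimensional preferences. Without privacy, full-information feedback allows regret $\widetilde{\mathcal O}(K^{3/4})$ for nonlinear rewards (Zhong and Zhang, 2023). With privacy, He (2026) obtains $\widetilde{\mathcal O}(K^{3/4}+K^{5/8}/\sqrt\epsilon+\sqrt K/\epsilon)$ for fixed dimensions, but only for rewards that are linear in known features. For general rewards fixed in advance and $A$ actions, that paper reports a term proportional to $\sqrt{SAK}/\epsilon$. It leaves open whether any sublinear bound can be free of $S$.

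There are two obstacles. First, a policy that responds to every entry of the users' reward tables reveals too much to be published. Second, the usual evaluation step regresses each new value function on old transitions. This spends privacy budget at every policy update. It also needs a covering argument, which is unavailable when the adversary selects arbitrary tables after seeing the data. We therefore ask:

> *What is the optimal regret under joint differential privacy when only the transitions are linear?*

Our contributions are the following.

1. **Regret independent of $S$.** Algorithm 1 is $(\epsilon,\delta)$-JDP and has regret $\widetilde{\mathcal O}(H^{3/2}\sqrt K/\epsilon+d^{7/4}H^{13/4}\sqrt{K/\epsilon})$, without even a factor $\log S$ (Theorem 1). This solves the open problem. It also improves $K^{3/4}$ to $\sqrt K$, and the regret bound allows an adversary that sees all past trajectories.

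2. **The price of privacy.** For $S\ge K$ and $\delta\le1/K$, every JDP learner has regret $\Omega(\min\{HK,H^{3/2}\sqrt K/\epsilon\})$ (Theorem 2). For fixed $d$ and $H$, the minimax regret is thus $\widetilde\Theta(\min\{K,\sqrt K/\epsilon\})$. With arbitrary rewards, privacy cannot be a lower-order cost in $K$.

3. **Secret policies and $\delta>0$ are both necessary.** For large $S$, Theorem 2 gives linear regret if the policies can be computed from the public transcript, as they can in He (2026). The same holds under pure JDP.

### 1.1 Related Work

We describe the closest work here; Appendix A gives further context and the sources of our tools. We take the privacy model from He (2026). Bai et al. (2024) treat private tabular MDPs with adversarial rewards, with bounds polynomial in $S$. Without privacy, $\sqrt K$ regret is known in linear MDPs with *linear* rewards, under both full information (Sherman et al., 2024; Cassel and Rosenberg, 2024) and bandit feedback (Liu et al., 2026; Kulkarni et al., 2026).

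The nearest technique is that of Kulkarni et al. (2026). They also use the slow movement of the policy, treat several feature regions separately, and wait longer for rarer features. Their estimator applies rejection sampling and geometric resampling to future episodes, for oblivious linear losses and without privacy. Ours is a noisy gradient iteration whose errors telescope.

## 2 Preliminaries

### 2.1 Linear MDPs with arbitrary adversarial rewards

The state set $\mathcal S$ and action set $\mathcal A$ have finite sizes $S$ and $A\ge2$. We write $z=(x,a)\in\mathcal Z:=\mathcal S\times\mathcal A$. There are $K$ episodes of $H$ stages, all starting at a fixed state $x_1$. Unmarked norms are Euclidean for vectors and spectral for matrices.

**Definition 1 (Linear transitions).** There are a known map $\phi:\mathcal Z\to\mathbb R^d$ with $\|\phi\|\le1$ and unknown maps $\mu_h:\mathcal S\to\mathbb R^d$ such that $\mathcal P_h(x'\mid z)=\phi(z)^\top\mu_h(x')$. Moreover, $\|\sum_x\mu_h(x)V(x)\|\le\sqrt d$ for all $V:\mathcal S\to[0,1]$.

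Taking $V\equiv1$ shows that $\|\phi(z)\|\ge d^{-1/2}$ for every $z$. We write $(\mathbb P_hV)(z):=\sum_{x'}\mathcal P_h(x'\mid z)V(x')$.

**Definition 2 (Arbitrary adaptive rewards).** Before episode $k$, the adversary selects any functions $r_h^k:\mathcal Z\to[0,1]$, $h\in[H]$. It may use the whole past, including all trajectories and all noise the learner has already drawn.

**Interaction and objective.** The learner selects a Markov policy $\pi^k$ and generates a trajectory $z_h^k=(x_h^k,a_h^k)$. It then observes the functions $r_h^k$ in full. Let $V_1^{\pi,k}:=\mathbb E_\pi\sum_hr_h^k(z_h)$, where $\mathbb E_\pi$ averages over a fresh trajectory only. The regret is
$$\mathrm{Reg}(K):=\max_\pi\sum_{k=1}^K\big(V_1^{\pi,k}-V_1^{\pi^k,k}\big).$$
Let $\mathcal F_k$ contain everything that precedes the first action of episode $k$, including $r^k$. Let $q_h^k$ be the law of $z_h^k$ given $\mathcal F_k$.

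### 2.2 Differential privacy

The record of user $k$ consists of her state responses to all action histories and a rule that selects her reward functions from the preceding public transcript. Two inputs are $i$-neighbors if they differ only in record $i$. Let $\mathcal M_{-i}$ consist of all public outputs and the actions sent to all users other than $i$.

**Definition 3 (JDP).** A learner is $(\epsilon,\delta)$-JDP if, for every $i$, all $i$-neighbors $U,U'$, and every event $\mathcal E$,
$$\mathbb P(\mathcal M_{-i}(U)\in\mathcal E)\le e^\epsilon\,\mathbb P(\mathcal M_{-i}(U')\in\mathcal E)+\delta .$$

We say that a learner has *public policies* if $\pi^1,\dots,\pi^K$ are functions of its public outputs. JDP does not require this.

Privacy is defined as in He (2026), while our regret bound holds against the stronger adversary of Definition 2. The mechanism in that paper also outputs a final policy, which plays no role in the regret. Ours outputs none, or equivalently the uniform policy. Remark C.1 shows that no useful final policy can be released when $S$ is large.

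## 3 Private Policy Optimization with Arbitrary Rewards

The policy changes after every episode, but slowly. We group the episodes into *phases* of length $L$, within which all occupancy measures agree up to one percent. During each phase and for each stage, the learner builds a private *design*. The design sorts state-action pairs into levels according to how rare their features are. In the next phase, each level has its own critic and its own batch size.

---

**Algorithm 1.** Private policy optimization with level-dependent batches

1. Let $\pi^1$ be uniform.
2. **For** each phase of $L$ consecutive episodes:
   1. For each stage $h$, put in force the design built in the previous phase, and set its critic vectors $v_j$ to zero. The first phase uses the empty design, with $J=0$.
   2. **For** each episode $k$ of the phase:
      - Execute $\pi^k$, sending the actions to user $k$ alone, and observe $r^k$.
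      - Define $\pi^{k+1}$ by (3.4) and (3.5), and compute the returns (3.6).
      - For each stage and level whose batch ends now, update the critic by (3.7) and (3.8).
      - For each stage, add $z_h^k$ to the design under construction. If a segment ends now, apply (3.2) and (3.3).

---

**Parameters.** Let $\gamma$ be the failure probability and $\lambda:=1/(4dK^2)$. Let $D$ be the least integer $D\ge d$ with $2^D>(2D/\lambda)^d$, so that $D=\mathcal O(d\log(2dK))$. For a sufficiently large absolute constant $c_0$, set
$$
\begin{gathered}
\iota:=\log\frac{16dDAHK}{\gamma},\qquad \epsilon_0:=\frac{\epsilon}{3\sqrt{\log(e/\delta)}},\qquad \sigma:=\frac{\sqrt{20HD}}{\epsilon_0},\qquad n:=c_0\sigma\sqrt D\,\iota,\\
\rho:=9H\sqrt D,\qquad \alpha:=\min\Big\{\frac{\epsilon_0}{2\sqrt{KH}},\ \frac1{\sqrt{KH^4D^{5/2}n}}\Big\},\qquad \kappa:=3\alpha\rho H,\\
N:=\Big\lfloor\frac1{300\kappa D}\Big\rfloor,\qquad L:=DN,\qquad \beta:=\frac{120Hn}{N},\qquad p_{\min}:=2\beta D .
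\end{gathered}\tag{3.1}
$$
If $N<240Hn$, the learner plays uniformly and releases nothing. Otherwise $\beta\le1/2$, and it runs Algorithm 1.

**Private covariance matrices.** Fix a stage $h$, which we omit from the notation for designs and critics. A design consists of an integer $J\le D$ and, for $0\le j\le J$, a matrix $\Lambda_j\succ0$, a weight function $\omega_j\ge0$ on $\mathcal Z$, and a scale $\tau_j$. Write
$$\varphi_j:=\Lambda_j^{-1/2}\phi,\qquad \mathcal Z_j:=\{z:\|\varphi_j(z)\|>1\},\qquad \hat\varphi_j:=\mathbf 1_{\mathcal Z_j}\,\varphi_j/\|\varphi_j\| .$$
We start from $\Lambda_0=\lambda I$, $\omega_0=0$ and $\tau_0=1$. The phase is cut into segments $j=0,\dots,D-1$ of $N$ episodes each. At the end of segment $j$, the learner releases
$$\widetilde M_j:=\frac1N\Big[\sum_{k\in\text{segment }j}\hat\varphi_j(z_h^k)\hat\varphi_j(z_h^k)^\top+E_j\Big]_+,\qquad \widetilde p_j:=\operatorname{tr}\widetilde M_j .\tag{3.2}$$
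Here $E_j$ is symmetric with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal, and $[\cdot]_+$ sets negative eigenvalues to zero. If $\widetilde p_j<p_{\min}$, the construction stops with $J=j$. Otherwise,
$$\Lambda_{j+1}:=\Lambda_j^{1/2}\Big(I+\frac{\widetilde M_j}{\widetilde p_j}\Big)\Lambda_j^{1/2},\qquad \omega_{j+1}:=\omega_j+\frac{\mathbf 1_{\mathcal Z_j}}{\widetilde p_j\|\varphi_j\|^2},\qquad \tau_{j+1}:=\tau_j+\frac1{\widetilde p_j}.\tag{3.3}$$
If the construction never stops, then $J=D$.

The matrices increase and $\lambda<1/d$, so $\mathcal Z=\mathcal Z_0\supseteq\dots\supseteq\mathcal Z_J$. A pair in $\mathcal Z_{j-1}\setminus\mathcal Z_j$ is *covered* and has *level* $j$. A pair in $\mathcal Z_J$ is *uncovered*.

**Exploration bonus and policy improvement.** Let $v_j^k$ be the level-$j$ critic vector at the start of episode $k$. Using the design in force at stage $h$, we define the estimated future return and the bonus by
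$$\big(g_h^k(z),\,\Gamma_h^k(z)\big):=\begin{cases}\big(\varphi_j(z)^\top v_j^k,\ \beta\tau_j\big)&\text{if $z$ has level }j,\\ \big(3(H-h),\ 0\big)&\text{if $z$ is uncovered.}\end{cases}\tag{3.4}$$
The policy update uses the true rewards, with no noise added to them:
$$\widetilde Q_h^k:=r_h^k+g_h^k+\Gamma_h^k,\qquad \pi_h^{k+1}(a\mid x)\propto\pi_h^k(a\mid x)\exp\big(\alpha\widetilde Q_h^k(x,a)\big).\tag{3.5}$$
The policy is evaluated only at visited states. Given unit-cost evaluation of features and rewards, the running time is therefore polynomial in $K,H,d,A$.

**Policy evaluation.** Each trajectory is scored with its own user's rewards. Set $Y_{H+1}^k:=0$ and
$$Y_h^k:=r_h^k(z_h^k)+\begin{cases}2\Gamma_h^k(z_h^k)+Y_{h+1}^k&\text{if $z_h^k$ is covered,}\\ 3(H-h)&\text{otherwise.}\end{cases}\tag{3.6}$$
At stage $h$, every episode contributes to every level $j\in[J]$ the vector
$$G_j^k:=\omega_j(z_h^k)\,\varphi_j(z_h^k)\big(Y_{h+1}^k-\varphi_j(z_h^k)^\top v_j^k\big)-\lambda\Lambda_j^{-1}v_j^k .\tag{3.7}$$
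Level $j$ cuts the phase into batches of $B_j:=\lceil n\tau_j\rceil$ episodes. After each complete batch $\mathcal I$, it releases the new vector
$$v_j\leftarrow\mathrm{Proj}_\rho\Big(v_j+\frac1{B_j}\Big(\sum_{k\in\mathcal I}G_j^k+\zeta_{\mathcal I}\Big)\Big),\qquad \zeta_{\mathcal I}\sim\mathcal N\big(0,(\sigma\rho\tau_j)^2I\big).\tag{3.8}$$
Here $\mathrm{Proj}_\rho$ projects onto the centered ball of radius $\rho$. All noise is fresh. The public transcript consists of the releases (3.2) and (3.8).

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\delta,\gamma\in(0,1)$. The learner above is $(\epsilon,\delta)$-JDP. Under Definitions 1 and 2, with probability at least $1-\gamma$,*
$$\mathrm{Reg}(K)\le\widetilde{\mathcal O}\Big(\frac{H^{3/2}\sqrt K}{\epsilon}+d^{7/4}H^{13/4}\sqrt{\frac K\epsilon}\Big).$$
*The hidden factor is polylogarithmic in $K,H,d,A,1/\delta,1/\gamma$ and does not depend on $S$.*

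**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $\epsilon\in(0,1]$ and $0\le\delta\le1/K$. For all $S,d\ge1$ and $A\ge2$, there is a linear MDP, which may be known to the learner, in which every $(\epsilon,\delta)$-JDP learner satisfies each of the following for some reward sequence fixed in advance:*

*(a) $\mathbb E\,\mathrm{Reg}(K)\ge c\min\{HK,\ H^{3/2}\sqrt{\min\{S,K\}}/\epsilon\}$.*

*(b) If the learner has public policies, then $\mathbb E\,\mathrm{Reg}(K)\ge c\min\{HK,\ H^{3/2}\sqrt S/\epsilon\}$.*

*(c) If $\delta=0$, then $\mathbb E\,\mathrm{Reg}(K)\ge c\min\{HK,\ H^2S/\epsilon\}$.*

By the AM–GM inequality, Theorem 1 implies the bound $\widetilde{\mathcal O}(d^{7/2}H^5\sqrt K+H^{3/2}\sqrt K/\epsilon)$. Its privacy term is the one in Theorem 2(a). In particular, suppose that $H\ge2$, $S\ge K$, $1/\mathrm{poly}(K)\le\delta\le1/K$ and $\epsilon\le(dH)^{-7/2}$. Then the minimax regret is $\widetilde\Theta(\min\{HK,H^{3/2}\sqrt K/\epsilon\})$ in all parameters.

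## 4 Proof Sketch

Appendices B and C contain the complete proofs.

**Privacy analysis.** We count each action sent to another user as a release. Given the earlier releases, replacing user $i$ changes the cumulative scores in (3.5) only through her own reward table, hence by at most one. Each action is therefore $2\alpha$-differentially private. There are at most $KH$ actions, however large $S$ is, so $\alpha\lesssim\epsilon/\sqrt{KH}$ suffices.

Once the other users' actions are fixed, so are their returns (3.6). User $i$ then affects only one critic release per stage and level. Her influence does not spread through Bellman backups.

**Regret analysis.** Let $f_h^k(z)$ be the expected value of $Y_{h+1}^k$ after playing $z$. The regret splits into the exponential-weights error, the cost of optimism, and cumulative critic errors of the form
$$\sum_k\mathbb E_{z\sim\nu^k}\big[(f_h^k-g_h^k)(z)\,\mathbf 1\{z\text{ covered}\}\big]\tag{4.1}$$
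for slowly changing distributions $\nu^k$. The individual terms cannot be made small, because the adversary moves $f_h^k$ freely. Their sum, however, is small.

At level $j$, the $k$-th term essentially equals $(c^k)^\top\mathbb E[G_j^k\mid\mathcal F_k]$ for a slowly changing vector $c^k$. This vector involves the true inverse covariance matrix, but it appears only in the analysis. By (3.8), the vectors $G_j^k$ of a batch add up to $B_j$ times the change in $v_j$, up to noise. Summation by parts leaves a martingale and an error of order $B_j\rho$ per phase, weighted by the mass of level $j$. The bonus $\beta\tau_j$ pays for both. Every concentration step concerns a fresh trajectory, so we need no covering argument.

It remains to bound the bonuses collected by the learner. The scale $\tau_j$ includes the term $1/\widetilde p_i$ only on the set $\mathcal Z_i$, which has probability about $\widetilde p_i$. The expected scale is thus $\mathcal O(D)$. Each step of (3.3) at least doubles a determinant, so the construction stops early and uncovered pairs are rare. Altogether,
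$$\mathrm{Reg}(K)=\mathcal O\big(H\iota/\alpha+\alpha KH^5D^{5/2}n\big).$$

**Remark (Effect of batching).** A common batch size must be about $\sqrt K$ to serve the rarest relevant features. This leads to regret $K^{3/4}$. Our longest batches can also have length about $\sqrt K$. However, the expected batch size of the pair the learner visits is $\mathcal O(nD)$, which is polylogarithmic in $K$.

**Remark (Linear rewards).** For linear rewards, Theorem 1 improves the dependence on $K$ in He (2026). Its leading term has higher powers of $d$ and $H$, and the policies are not published.

## 5 Conclusion

Linear transitions suffice for jointly private learning with arbitrary adversarial rewards. For large state spaces and fixed $d,H$, the optimal regret is $\widetilde\Theta(\min\{K,\sqrt K/\epsilon\})$. Attaining any sublinear rate requires approximate privacy and a learner that releases actions while withholding its policy.

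## 6 Open Problem

Our two bounds agree on the privacy term, but the remaining powers of $d$ and $H$ are unlikely to be optimal.

*Is regret $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+H^{3/2}\sqrt K/\epsilon)$ attainable in the setting of Theorem 1?*

## Appendix A. Detailed Related Work

**Adversarial MDPs.** Running exponential weights at each state goes back to Even-Dar et al. (2009), and its optimistic form to Cai et al. (2020). Giving unexplored pairs the largest possible value comes from R-MAX (Brafman and Tennenholtz, 2002). Related truncations appear in Agarwal et al. (2020), Sherman et al. (2024), and Cassel and Rosenberg (2024). The factor two in (3.6) represents an action bonus together with its policy average, as in Luo et al. (2021). Our summation by parts resembles the analysis of averaged stochastic approximation by Polyak and Juditsky (1992), applied here to an adversarially moving target.

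**Private reinforcement learning.** For stochastic rewards, JDP regret bounds are known for tabular MDPs (Vietri et al., 2020), linear representations (Luyo et al., 2021; Zhou, 2022), and general function classes (He and Zhou, 2026). Attias et al. (2026) give private policy optimization for stochastic contextual bandits. These works derive their policies from privatized statistics, following the billboard model of Hsu et al. (2016). Aliakbarpour et al. (2024) previously separated that model from JDP in multitask learning.

**Privacy tools.** The privacy of samples from exponential weights, and the resulting $\sqrt K/\epsilon$ bound for prediction with experts, are classical (Dwork and Roth, 2014, Section 11.2). Our design is related to recursive private preconditioning (Kamath et al., 2019) and to the reweighted private regression of Chen et al. (2025). Parts (a) and (b) of Theorem 2 use fingerprinting (Bun et al., 2014; Dwork et al., 2015; Steinke and Ullman, 2017). Part (c) is a group-privacy argument in the style of Hardt and Talwar (2010).

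## Appendix B. Proof of Theorem 1

We assume $N\ge240Hn$ until the last step. A final incomplete phase adds at most $HL$ to the regret, so in the regret analysis all sums over $k$ range over complete phases. The letter $C$ denotes absolute constants that do not depend on $c_0$. From (3.1),
$$\kappa L\le\tfrac1{300},\qquad \beta L\ge13n\rho,\qquad \beta\ge16\alpha n\rho^2,\qquad Np_{\min}\ge nD,\qquad \sqrt D\le\sigma\le n .\tag{B.1}$$

Call a sequence $(\nu^k)$ of distributions on $\mathcal Z$ *slow* if $\nu^k$ is $\mathcal F_k$-measurable and $e^{-\kappa}\nu^k\le\nu^{k+1}\le e^\kappa\nu^k$ pointwise. By (B.1), two members of a slow sequence that are at most $2L$ episodes apart agree pointwise up to a factor in $[0.99,1.01]$.

**Lemma B.1 (Deterministic bounds).** *The following hold for all data and all values of the noise.*

*(a) If $y\in[0,3H]$ and $\|v\|\le\rho$, then $\omega_j\|\varphi_j\|\,|y-\varphi_j^\top v|\le2\rho\tau_j$ and $\omega_j(y-\varphi_j^\top v)^2\le4\rho^2\tau_j$.*

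*(b) We have $\beta\tau_j\le1$, $0\le Y_h^k\le3(H-h+1)$, and $\widetilde Q_h^k\in[-\rho,2\rho]$.*

*(c) The sequences $(q_h^k)_k$ and $(\delta_x\otimes\pi_h^k(\cdot\mid x))_k$ are slow, where $\delta_x$ is a point mass.*

*Proof.* For $i<j$ and $z\in\mathcal Z_i$, we have $\|\varphi_i(z)\|\ge\max\{1,\|\varphi_j(z)\|\}$. Hence (3.3) gives $\omega_j\max\{1,\|\varphi_j\|^2\}\le\tau_j$. Since $|y-\varphi_j^\top v|\le2\rho\max\{1,\|\varphi_j\|\}$, part (a) follows.

Next, $\beta\tau_j\le\beta(1+D/p_{\min})\le1$, and the bound on $Y_h^k$ follows by backward induction. A pair of level $j$ has $\|\varphi_j\|\le1$, so $|g_h^k|\le\rho$. This proves (b).

By (b), one update multiplies each action probability by a factor in $[e^{-3\alpha\rho},e^{3\alpha\rho}]$. The probability of a trajectory contains $H$ action probabilities, which gives (c). ∎

Let $\bar V_h^k(x)$ be the expected return (3.6) of $\pi^k$ from state $x$ at stage $h$, under the rewards and designs of episode $k$. Set $\bar V_{H+1}^k:=0$ and
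$$f_h^k:=\mathbb P_h\bar V_{h+1}^k,\qquad \Delta_h^k:=(f_h^k-g_h^k)\,\mathbf 1\{\text{covered}\}.$$
These functions are $\mathcal F_k$-measurable, and $0\le f_h^k\le3(H-h)$. By the Markov property and Definition 1,
$$\mathbb E[Y_{h+1}^k\mid\mathcal F_k,z_h^k]=f_h^k(z_h^k),\qquad f_h^k=\phi^\top w_h^k\ \text{ for some $w_h^k$ with }\|w_h^k\|\le3H\sqrt d .\tag{B.2}$$

**Lemma B.2 (Regret decomposition).** *For every realization of the interaction and every policy $\pi$,*
$$
\begin{aligned}
\sum_k\big(V_1^{\pi,k}-\bar V_1^k(x_1)\big)\le{}&\frac{H\log A}\alpha+\frac98\alpha\rho^2HK+\sum_h\mathbb E_\pi\sum_k(\Delta_h^k-\Gamma_h^k)(z_h)\\
&+\sum_h\mathbb E_\pi\sum_k\big\langle\pi_h^k,-\Delta_h^k-\Gamma_h^k\big\rangle(x_h),
\end{aligned}
$$
*where $\langle\cdot,\cdot\rangle(x)$ is the inner product over actions at $x$.*

*Proof.* The function $g_h^k+\Delta_h^k$ equals $f_h^k$ on covered pairs and $3(H-h)\ge f_h^k$ elsewhere. Therefore
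$$\bar V_h^k=\langle\pi_h^k,\widetilde Q_h^k+\Gamma_h^k+\Delta_h^k\rangle,\qquad r_h^k+f_h^k\le\widetilde Q_h^k-\Gamma_h^k+\Delta_h^k .$$
Substitute these relations into the telescoping identity
$$V_1^{\pi,k}-\bar V_1^k(x_1)=\sum_h\mathbb E_\pi\big[(r_h^k+f_h^k)(z_h)-\bar V_h^k(x_h)\big].$$
It remains to bound $\sum_k\langle\widetilde Q_h^k,\pi_h-\pi_h^k\rangle(x)$ at each $x$. The gains lie in an interval of length $3\rho$. The exponential-weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) therefore gives $\alpha^{-1}\log A+\frac98\alpha\rho^2K$. ∎

In the next three lemmas we fix $h$ and omit it where possible. Consider a release (3.2), and let $\bar p_j$ be the probability of $\mathcal Z_j$ under the first occupancy measure of its segment. Call the release *accurate* if
$$\Big\|\widetilde M_j-\frac1N\sum_{k\in\text{segment }j}\mathbb E_{q^k}[\hat\varphi_j\hat\varphi_j^\top]\Big\|\le\frac{\bar p_j+p_{\min}}{100D}.\tag{B.3}$$
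A design is accurate if all its releases are. This property is determined before the design comes into force. For an episode $k$ in which the design is in force, define
$$\Sigma_j^k:=\lambda\Lambda_j^{-1}+\mathbb E_{q^k}[\omega_j\varphi_j\varphi_j^\top].$$

**Lemma B.3 (Accurate designs).** *Suppose that episode $k$ is not in the first phase and that the design in force is accurate. Then, for all $0\le j\le J$,*
$$\|\Sigma_j^k-I\|\le0.1,\qquad \mathbb E_{q^k}\omega_j\le1.05D,\qquad \mathbb E_{q^k}\Gamma^k\le3\beta D,\qquad q^k(\mathcal Z_J)\le3\beta D .$$

*Proof.* Put $M_i:=\mathbb E_{q^k}[\hat\varphi_i\hat\varphi_i^\top]$ and $p_i:=\operatorname{tr}M_i=q^k(\mathcal Z_i)$. For every release $i$, slowness and (B.3) give
$$0.99M_i-\varepsilon_iI\preceq\widetilde M_i\preceq1.01M_i+\varepsilon_iI,\qquad \varepsilon_i:=\frac{1.01p_i+p_{\min}}{100D}.$$
Taking traces and using $d\le D$ gives $0.97p_i\le\widetilde p_i+0.01p_{\min}$. Thus
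$$p_i\le1.05\max\{\widetilde p_i,p_{\min}\}.\tag{B.4}$$
For $i<J$ we have $\widetilde p_i\ge p_{\min}$, so $p_i\le1.05\widetilde p_i$ and $\varepsilon_i\le0.03\widetilde p_i/D$. In particular, $\mathbb E_{q^k}\omega_j\le\sum_{i<j}p_i/\widetilde p_i\le1.05D$.

Let $W_j:=\mathbb E_{q^k}[\omega_j\phi\phi^\top]$. By (3.3),
$$\Lambda_j-\lambda I=\sum_{i<j}\frac{\Lambda_i^{1/2}\widetilde M_i\Lambda_i^{1/2}}{\widetilde p_i},\qquad W_j=\sum_{i<j}\frac{\Lambda_i^{1/2}M_i\Lambda_i^{1/2}}{\widetilde p_i}.$$
Since $\Lambda_i\preceq\Lambda_j$, we obtain
$$0.99W_j-0.03\Lambda_j\preceq\Lambda_j-\lambda I\preceq1.01W_j+0.03\Lambda_j .$$
Hence $0.9\Lambda_j\preceq\lambda I+W_j\preceq1.1\Lambda_j$, which is the first claim.

It follows that $\Lambda_J\preceq2D\cdot I$. On the other hand, $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, so $\det\Lambda_J\ge2^J\lambda^d$. The choice of $D$ forces $J<D$. The construction therefore stopped with $\widetilde p_J<p_{\min}$, and (B.4) gives $p_J\le3\beta D$.

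Finally, $\Gamma^k\le\beta(1+\sum_{i<J}\mathbf 1_{\mathcal Z_i}/\widetilde p_i)$ pointwise. Its expectation is at most $\beta(1+1.05D)\le3\beta D$. ∎

Under the hypothesis of Lemma B.3, write $G_j^k=\bar G_j^k+\xi_j^k$, where $\bar G_j^k:=\mathbb E[G_j^k\mid\mathcal F_k]$. By (B.2),
$$\bar G_j^k=b_j^k-\Sigma_j^kv_j^k,\qquad b_j^k:=\mathbb E_{q^k}[\omega_j\varphi_jf^k].$$
For a unit vector $u$, Lemma B.3 gives $\mathbb E_{q^k}[\omega_j(u^\top\varphi_j)^2]\le1.1$. By Cauchy–Schwarz, $|u^\top b_j^k|\le3H\sqrt{1.1\cdot1.05D}$. Together with Lemma B.1(a), these bounds give
$$\|b_j^k\|\le0.4\rho,\qquad\|\bar G_j^k\|\le1.5\rho,\qquad\|\xi_j^k\|\le4\rho\tau_j,\qquad \mathbb E[(u^\top\xi_j^k)^2\mid\mathcal F_k]\le5\rho^2\tau_j .\tag{B.5}$$

**Lemma B.4 (Good event).** *Let $\mathcal E$ be the event that, at all stages, every design is accurate and no projection in (3.8) changes its argument. Then $\mathbb P(\mathcal E)\ge1-\gamma/2$.*

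*Proof.* We use two standard facts.

- Let $X_t$ be symmetric $m\times m$ martingale differences with $\|X_t\|\le R$ and $\|\sum_t\mathbb E_{t-1}X_t^2\|\le V$ almost surely. Then $\|\sum_tX_t\|\le\sqrt{2V\iota}+R\iota$ with probability at least $1-2me^{-\iota}$ (Tropp, 2011, Theorem 1.2).
- We have $\|E_j\|\le C\sigma(\sqrt d+\sqrt\iota)$ with probability at least $1-e^{-\iota}$ (Vershynin, 2018, Corollary 4.4.8).

For a release (3.2), condition on the start of its segment and apply the first fact with $R=1$ and $V=1.01N\bar p_j$. Taking the positive part moves the noisy sum by at most $\|E_j\|$. With probability at least $1-4de^{-\iota}$, the left side of (B.3) is thus at most
$$C\sqrt{\frac{\bar p_j\iota}N}+\frac{C\sigma\sqrt d\,\iota}N\le\frac{\bar p_j}{100D}+\frac{25C^2D\iota+C\sigma\sqrt d\,\iota}{N}.$$
For large $c_0$, the last fraction is at most $n/(100N)\le p_{\min}/(100D)$.

Now consider a complete batch $\mathcal I$ under an accurate design, with current critic vector $v$. The argument of the projection is
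$$\frac1{B_j}\sum_{k\in\mathcal I}\big((I-\Sigma_j^k)v+b_j^k\big)+\frac1{B_j}\Big(\sum_{k\in\mathcal I}\xi_j^k+\zeta_{\mathcal I}\Big).$$
The first term has norm at most $\rho/2$. To each coordinate of the second, apply the first fact with $m=1$ and a Gaussian tail bound. By (B.5) and $B_j\ge n\tau_j$, with probability at least $1-4de^{-\iota}$ its norm is at most
$$C\rho\big(\sqrt{d\iota/n}+\sigma\sqrt d\,\iota/n\big)\le\rho/2 .$$
There are at most $2HDK$ releases, and a union bound completes the proof. ∎

The next lemma is the main step. It controls the sums (4.1).

**Lemma B.5 (Cumulative critic error).** *Let $(\nu^k)$ be slow, and put $\mathsf G:=\sum_k\mathbb E_{\nu^k}\Gamma_h^k$. There is a random variable $\Psi>0$ with $\mathbb E\Psi\le2$ such that, on $\mathcal E$,*
$$\Big|\sum_k\mathbb E_{\nu^k}\Delta_h^k\Big|\le\mathsf G+2H+\frac{\log\Psi}\alpha .$$

*Proof.* The first phase has no covered pairs and contributes nothing. In a later phase with an accurate design, let $m_j^k$ be the $\nu^k$-probability of level $j$. Then $\mathbb E_{\nu^k}\Gamma^k=\beta\sum_jm_j^k\tau_j$. Define
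$$c_j^k:=(\Sigma_j^k)^{-1}\,\mathbb E_{\nu^k}\big[\varphi_j\mathbf 1\{\text{level }j\}\big].$$
This vector is $\mathcal F_k$-measurable, and $\|c_j^k\|\le m_j^k/0.9$. Let $\bar m_j$ be the maximum of $m_j^k$ over the phase, so that $\bar m_j\le1.01m_j^k$ throughout the phase.

*Step 1: the vectors $c_j^k$ move slowly.* For $k,k'$ in the phase, put $t:=e^{\kappa|k-k'|}-1\le1.01\kappa|k-k'|$. By slowness, the expectation in the definition of $c_j^k$ changes by at most $t\bar m_j$, and $\|\Sigma_j^k-\Sigma_j^{k'}\|\le1.1t$. Hence
$$\|c_j^k-c_j^{k'}\|\le t\bar m_j\Big(\frac1{0.9}+\frac{1.1}{0.81}\Big)\le3\kappa|k-k'|\,\bar m_j .\tag{B.6}$$

*Step 2: the error is linear in the expected update.* By (B.2), $\Sigma_j^k\Lambda_j^{1/2}w^k=b_j^k+\lambda\Lambda_j^{-1/2}w^k$. On level $j$ we have $\Delta^k=\varphi_j^\top(\Lambda_j^{1/2}w^k-v_j^k)$. Therefore
$$\mathbb E_{\nu^k}\big[\Delta^k\mathbf 1\{\text{level }j\}\big]=(c_j^k)^\top\bar G_j^k+\lambda(c_j^k)^\top\Lambda_j^{-1/2}w^k .$$
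The last term has absolute value at most $\|c_j^k\|\cdot3H\sqrt{\lambda d}\le2Hm_j^k/K$. These terms total at most $2H$ over all episodes and levels.

*Step 3: summation by parts.* Fix a phase and a level $j$, and work on $\mathcal E$. For a complete batch $\mathcal I$, let $c_{\mathcal I}$ be $c_j^k$ at its first episode. We make two changes to $\sum_k(c_j^k)^\top\bar G_j^k$, using (B.5) and (B.6):

- Dropping the incomplete batch changes the sum by at most $1.7B_j\rho\bar m_j$.
- Replacing $c_j^k$ by $c_{\mathcal I}$ in all complete batches changes it by at most $L\cdot3\kappa B_j\bar m_j\cdot1.5\rho\le0.1B_j\rho\bar m_j$.

Let $v_{\mathcal I}$ and $v_{\mathcal I}^+$ be the critic vectors before and after the update for $\mathcal I$. Since the projection is inactive,
$$\sum_{k\in\mathcal I}\bar G_j^k=B_j(v_{\mathcal I}^+-v_{\mathcal I})-\Big(\zeta_{\mathcal I}+\sum_{k\in\mathcal I}\xi_j^k\Big).$$
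The critic starts at zero and has norm at most $\rho$. Summation by parts and (B.6) give
$$\Big|\sum_{\mathcal I}c_{\mathcal I}^\top(v_{\mathcal I}^+-v_{\mathcal I})\Big|\le\rho\Big(\frac{\bar m_j}{0.9}+3\kappa L\bar m_j\Big)\le1.2\rho\bar m_j .$$
By $B_j\le2n\tau_j$ and (B.1), the three errors total at most
$$3B_j\rho\bar m_j\le\frac{6.06\,n\rho}L\sum_{k\in\text{phase}}m_j^k\tau_j\le\frac\beta2\sum_{k\in\text{phase}}m_j^k\tau_j .$$
Summing over levels and phases shows that, on $\mathcal E$,
$$\Big|\sum_k\mathbb E_{\nu^k}\Delta^k\Big|\le2H+\frac{\mathsf G}2+|\Xi|,\qquad \Xi:=\sum_{j,\mathcal I}c_{\mathcal I}^\top\Big(\zeta_{\mathcal I}+\sum_{k\in\mathcal I}\xi_j^k\Big).\tag{B.7}$$
The sum defining $\Xi$ ranges over the complete batches of all phases with accurate designs. It is thus defined outside $\mathcal E$ as well.

*Step 4: the martingale.* The batch schedule of a phase is fixed at its start. Taken in chronological order, the terms of $\Xi$ therefore form a martingale. We use $\|c_{\mathcal I}\|\le1.2m_j^k$ for $k\in\mathcal I$, and $\sum_jm_j^k\le1$.

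The increment of episode $k$ is $X^k=\sum_jc_{\mathcal I}^\top\xi_j^k$, where $\mathcal I$ is the complete level-$j$ batch containing $k$, if there is one. By (B.5) and $\tau_j\le1/\beta$, we have $|X^k|\le5\rho/\beta\le1/\alpha$. The Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E[(X^k)^2\mid\mathcal F_k]\le7.2\rho^2\Big(\sum_jm_j^k\sqrt{\tau_j}\Big)^2\le7.2\rho^2\sum_jm_j^k\tau_j .$$
The increment $c_{\mathcal I}^\top\zeta_{\mathcal I}$ is conditionally Gaussian. Since $\sigma^2\tau_j\le nB_j$, its variance satisfies
$$\|c_{\mathcal I}\|^2\sigma^2\rho^2\tau_j^2\le1.44\,n\rho^2\sum_{k\in\mathcal I}m_j^k\tau_j .$$
Use $e^s\le1+s+s^2$ for $|s|\le1$ on the first kind of increment, and the Gaussian moment generating function on the second. The resulting exponential supermartingale gives
$$\mathbb E\exp\big(\pm\alpha\Xi-8\alpha^2n\rho^2\,\mathsf G/\beta\big)\le1 .$$
By (B.1), $8\alpha n\rho^2/\beta\le1/2$. Hence $\Psi:=\exp(\alpha|\Xi|-\alpha\mathsf G/2)$ has expectation at most $2$, and (B.7) proves the lemma. ∎

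**Lemma B.6 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-JDP.*

*Proof.* Say that a pair of laws has *cost* $\varrho$ if their Rényi divergence of order $s$ is at most $s\varrho$ for all $s>1$, in both directions. We use three facts from Bun and Steinke (2016, Propositions 1.3, 1.4 and 1.6):

- Cost $\varrho$ implies the privacy inequality with parameters $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$.
- A likelihood ratio in $[e^{-t},e^t]$ has cost $t^2/2$.
- Isotropic Gaussian noise of standard deviation $\sigma'$ on a statistic of sensitivity $t$ has cost $t^2/(2\sigma'^2)$.

Costs add under composition, even when they depend on earlier outputs, provided their sum is bounded on every path (Feldman and Zrnic, 2021). Indeed, let $P_t,P_t'$ be the conditional laws of output $t$, with cost $\varrho_t$. Then the running product of $(dP_t/dP_t')^se^{-s(s-1)\varrho_t}$ is a supermartingale under $P'$.

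Fix two $i$-neighbors and the random seeds used to sample the actions of user $i$. It suffices to prove the inequality for each value of these seeds. List the components of $\mathcal M_{-i}$ chronologically, and fix a common prefix.

The prefix determines the designs, schedules and critic vectors so far. It also determines the rewards, states and returns so far of every user $k\ne i$, because her record is unchanged and her actions belong to the prefix. These quantities agree in the two runs. The data of user $i$ are fixed in each run, but may differ between the runs. There are three kinds of output.

- *Actions.* In an episode $k>i$, the scores $\sum_{t<k}\widetilde Q_h^t$ differ only through $r_h^i$, hence by at most $1$. The likelihood ratio of an action lies in $[e^{-2\alpha},e^{2\alpha}]$. Actions in earlier episodes have cost zero. The total cost is at most $2\alpha^2KH\le\epsilon_0^2/2$.
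- *Designs.* User $i$ appears in at most one release (3.2) per stage. The upper-triangular entries of the sum have sensitivity at most $2$. The total cost is at most $2H/\sigma^2$.
- *Critics.* She appears in at most one release (3.8) per stage and level. By Lemma B.1(a), the sum has sensitivity at most $4\rho\tau_j$. The total cost is at most $8HD/\sigma^2$.

The overall cost is at most $\epsilon_0^2/2+10HD/\sigma^2=\epsilon_0^2$. Finally, $\epsilon_0^2+2\epsilon_0\sqrt{\log(1/\delta)}\le\epsilon$. ∎

**Remaining proof of Theorem 1.** The best policy in hindsight is random, and a union bound over states would introduce $\log S$. We use a fixed dominating measure instead. Let $\bar\mu_1:=\delta_{x_1}$ and $\bar\mu_h(x):=\max_z\mathcal P_{h-1}(x\mid z)$ for $h\ge2$. Every policy reaches $x$ at stage $h$ with probability at most $\bar\mu_h(x)$.

We claim that $\sum_x\bar\mu_h(x)\le d$. Choose at most $d$ pairs $z_i$ whose features form a basis of maximal volume for the span of all features (Awerbuch and Kleinberg, 2008). By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$. Thus $\mathcal P_{h-1}(x\mid z)\le\sum_i\mathcal P_{h-1}(x\mid z_i)$, which proves the claim.

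Apply Lemma B.5 to the constant sequence $\delta_{(x,a)}$ and to the sequence $\delta_x\otimes\pi_h^k(\cdot\mid x)$. Call the resulting variables $\Psi_{h,x,a}$ and $\Psi_{h,x}$, and put
$$\Psi_h:=\sum_x\bar\mu_h(x)\Big(\Psi_{h,x}+\sum_a\Psi_{h,x,a}\Big).$$
Then $\mathbb E\Psi_h\le4dA$. By Markov's inequality, with probability at least $1-\gamma/2$ we have $\Psi_h\le e^\iota$ for all $h$. We work on the intersection of this event with $\mathcal E$, which has probability at least $1-\gamma$.

By Jensen's inequality, simultaneously for all policies $\pi$, both $\mathbb E_\pi\log\Psi_{h,x_h,a_h}$ and $\mathbb E_\pi\log\Psi_{h,x_h}$ are at most $\log\Psi_h\le\iota$. By Lemma B.5, the last two sums in Lemma B.2 therefore total at most $4H^2+2H\iota/\alpha$.

Next, (3.6) gives
$$Y_1^k\le\sum_h\Big((r_h^k+2\Gamma_h^k)(z_h^k)+3H\,\mathbf 1\{z_h^k\text{ uncovered}\}\Big).$$
After the first phase, Lemma B.3 thus yields $\bar V_1^k(x_1)-V_1^{\pi^k,k}\le15H^2D\beta$. In the first phase this difference is at most $3H$. Including the final incomplete phase, we obtain
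$$\mathrm{Reg}(K)\le\frac{3H\iota}\alpha+\frac98\alpha\rho^2HK+4H^2+4HL+15KH^2D\beta .$$

Both $H$ and $L$ are at most $1/\alpha$. Since $N\ge1/(600\kappa D)$, we have $\beta=\mathcal O(\alpha H^3D^{3/2}n)$. The choice of $\alpha$ gives $\alpha KH^5D^{5/2}n\le H/\alpha$. Hence
$$\mathrm{Reg}(K)=\mathcal O\Big(\frac{H\iota}\alpha\Big)=\mathcal O\Big(\frac{\iota H^{3/2}\sqrt K}{\epsilon_0}+\iota H^3D^{5/4}\sqrt{nK}\Big).$$
Substituting $n=\mathcal O(\sqrt H\,D\iota/\epsilon_0)$ gives the stated bound.

Finally, suppose that $N<240Hn$. Then $1/(300\kappa D)<241Hn$, so $1=\mathcal O(\alpha H^3D^{3/2}n)$. Uniform play is perfectly private and has regret at most $HK=\mathcal O(\alpha KH^4D^{3/2}n)=\mathcal O(H/\alpha)$. Together with Lemma B.6, this completes the proof. ∎

## Appendix C. Proof of Theorem 2

It suffices to take $d=1$ and $\mathcal A=\{-1,1\}$, since features can be padded with zeros and actions can be duplicated. Let $\phi\equiv1$, and let every transition be uniform on $\mathcal S$. Each user's states at stages $2,\dots,H$ are thus independent, uniform, and unaffected by the actions.

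Put $H':=H-1$ and $\mathcal C:=\{2,\dots,H\}\times\mathcal S$. User $k$ holds a vector $X^k\in[-1,1]^{\mathcal C}$, and her rewards are
$$r_1^k=0,\qquad r_h^k(x,a)=\tfrac12\big(1+aX_{h,x}^k\big)\quad(h\ge2).$$
We draw these vectors at random before the interaction. A lower bound on the average regret then holds for some fixed sequence.

Define a vector $T^k\in\mathbb R^{\mathcal C}$ and a number $s$ as follows.

- For (a) and (c), let $T_{h,x}^k:=a_h^k\,\mathbf 1\{x_h^k=x\}$ and $s:=\min\{S,K\}$.
- For (b), let $T_{h,x}^k:=(\pi_h^k(1\mid x)-\pi_h^k(-1\mid x))/S$ and $s:=S$.

For fixed states and $k\ne i$, the vector $T^k$ is a function of $\mathcal M_{-i}$. Also $\|T^k\|_1\le H'$.

For $e\in\mathcal C$, we have $\sum_k|T_e^k|\le N_e$. In the first case $N_e\sim\mathrm{Bin}(K,1/S)$ counts the visits to $e$, and in the second case $N_e:=K/S$. In both cases,
$$\mathbb E\sum_eN_e^2\le2H'K^2/s .\tag{C.1}$$

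Suppose that, given a random vector $m$, the $X^k$ are i.i.d. with mean $m$. The learner sees $X^k$ only after episode $k$. Comparing it with the policy that plays the sign of $m_{h,x}$ gives
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac K2\,\mathbb E\|m\|_1-\frac12\sum_k\mathbb E\langle m,T^k\rangle .\tag{C.2}$$

**Parts (a) and (b).** Set
$$\eta:=\frac1{16}\min\Big\{1,\frac{\sqrt{H's}}{\epsilon K}\Big\}.$$
Draw the $m_e$ independently and uniformly from $[-\eta,\eta]$. Given $m$, draw all $X_e^k\in\{-1,1\}$ independently with means $m_e$.

Let $T:=\sum_kT^k$. The function $F_e(m):=\mathbb E[T_e\mid m]$ is a polynomial, and
$$\frac{\partial F_e}{\partial m_e}=\mathbb E\Big[T_e\sum_{i=1}^K\frac{X_e^i-m_e}{1-m_e^2}\,\Big|\,m\Big].$$
Integration by parts gives $\mathbb E[(\eta^2-m_e^2)\,\partial F_e/\partial m_e]=2\,\mathbb E[m_eF_e]$. For $k\le i$, the vector $T^k$ is independent of $X^i$ given $m$. Consequently,
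$$2\,\mathbb E\langle m,T\rangle=\sum_{i=1}^K\mathbb EZ_i,\qquad Z_i:=\sum_e\frac{\eta^2-m_e^2}{1-m_e^2}\,(X_e^i-m_e)\sum_{k>i}T_e^k .\tag{C.3}$$
The fractions lie in $[0,\eta^2]$, so $|Z_i|\le R:=2\eta^2KH'$.

Run the learner again with $X^i$ replaced by a conditionally independent copy. Let $Z_i'$ be the expression in (C.3) with the new vectors $T^k$ and the original $X^i$. Given $m$ and the new run, the variables $X_e^i-m_e$ are independent and centered. By (C.1),
$$\mathbb EZ_i'=0,\qquad \mathbb E(Z_i')^2\le2\eta^4H'K^2/s .$$

Given $m$ and both inputs, $Z_i$ and $Z_i'$ are the same function of $\mathcal M_{-i}$, evaluated on $i$-neighbors. Integrating the JDP inequality over the tails of their positive and negative parts yields
$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\epsilon-1)\,\mathbb E|Z_i'|+2\delta R\le2\epsilon\eta^2K\sqrt{2H'/s}+4\delta\eta^2KH' .$$
By (C.3), the choice of $\eta$, and $\delta\le1/K$,
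$$\frac12\,\mathbb E\langle m,T\rangle\le KH'\eta\Big(\frac{\epsilon\eta K}{\sqrt{2H's}}+\delta\eta K\Big)\le\frac{KH'\eta}8 .$$

In (C.2) the norm $\|m\|_1$ is weighted by the state distribution, that is, it stands for $\frac1S\sum_e|m_e|$. Its expectation here is $H'\eta/2$. We conclude that
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{KH'\eta}8=\frac1{128}\min\Big\{KH',\frac{H'^{3/2}\sqrt s}\epsilon\Big\}.$$

**Part (c).** Set $p:=\frac1{64}\min\{1,H's/(\epsilon K)\}$, and draw $\theta$ uniformly from $\{-1,1\}^{\mathcal C}$. Include each user in a set $\mathcal T$ independently with probability $p$. Put $X^k:=\theta$ for $k\in\mathcal T$ and $X^k:=0$ otherwise. Then $m=p\theta$, and the first term of (C.2) equals $pKH'/2$.

Let $W:=\sum_{k\notin\mathcal T}\langle\theta,T^k\rangle$. The event $k\in\mathcal T$ is independent of $(\theta,T^k)$, so
$$\mathbb EW=(1-p)\sum_k\mathbb E\langle\theta,T^k\rangle .$$

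Fix $\mathcal T$, the states and $\theta$. Replace the vectors of the users in $\mathcal T$ by zero, one at a time. By pure JDP, the law of the actions outside $\mathcal T$ is at most $e^{\epsilon|\mathcal T|}$ times their law on the all-zero input. The latter law does not depend on $\theta$. Averaging over $\theta$ and using $\cosh y\le e^{y^2/2}$ gives, for $t>0$,
$$\mathbb E[e^{tW}\mid\mathcal T,\text{states}]\le\exp\Big(\epsilon|\mathcal T|+\frac{t^2}2\sum_eN_e^2\Big).$$
By Jensen's inequality and (C.1),
$$\mathbb EW\le\inf_{t>0}\Big(\frac{\epsilon pK}t+\frac{tH'K^2}s\Big)=2K\sqrt{\frac{\epsilon pKH'}s}\le\frac{KH'}4 .$$
Hence $\sum_k\mathbb E\langle\theta,T^k\rangle\le KH'/2$, and (C.2) gives
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{pKH'}4=\frac1{256}\min\Big\{KH',\frac{H'^2s}\epsilon\Big\}=\frac1{256}\min\Big\{KH',\frac{H'^2S}\epsilon\Big\}.$$
The last equality uses $H'^2K/\epsilon\ge KH'$. Since $H'\ge H/2$, all three parts follow. ∎

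**Remark C.1 (A released final policy).** Suppose that the learner publishes a final policy $\widehat\pi$. The proof of (b) applies with both $T_{h,x}$ and $\sum_{k>i}T_{h,x}^k$ replaced by $K(\widehat\pi_h(1\mid x)-\widehat\pi_h(-1\mid x))/S$. The expected suboptimality of $\widehat\pi$ for the mean reward is therefore $\Omega(\min\{H,H^{3/2}\sqrt S/(\epsilon K)\})$. This is $\Omega(H)$ once $S\ge K^2$.
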